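# Semi-Supervised Learning with Convexly Regularized Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can improve a misspecified discriminative model if the labeled samples are weighted by an estimated density ratio, although the true ratio is known to be one. The known proofs of this fact linearize the ratio estimator. However, the constant ratio is exactly the point at which lasso-type penalties and shape constraints are not smooth, so a regularized estimator need not have a linearization. We ask whether the improvement survives regularization, and show that convexity is enough. For a logistic ratio model of fixed dimension, every even convex penalty is asymptotically safe as soon as the unlabeled sample is as large as the labeled one. In contrast, selecting the best-fitting feature can inflate the variance without bound. Our main theorem is a finite-sample inequality for an arbitrary convex penalty in any dimension. After a label-free recentering of the weights, the weighted score is exactly unbiased, and its variance decreases up to an error controlled by one complexity parameter. No assumption is made on the covariate distribution, and the lasso with exponentially many features is covered. The proof rests on a new Poincaré-type inequality for monotone maps of a random subset. An example shows that the complexity condition cannot be removed.

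## 1 Introduction

In semi-supervised learning, one observes $n$ labeled samples $(x,y)$ and $n'$ unlabeled samples $x'$ with the same covariate distribution. A method is called *safe* if it is asymptotically no less accurate than the supervised estimator, whether or not the model is correct.

Sokolovska et al. (2008) found that weighting the likelihood by an estimated ratio of covariate distributions gives a safe method. Kawakita and Kanamori (2013) estimated this ratio directly. Their estimator, DRESS, is safe when $n'\ge n$, and can be strictly better under misspecification. The weights do not involve the labels, so one set of weights serves every model and every response.

That theory concerns a smooth, unpenalized ratio model of fixed dimension. Large ratio models are regularized in practice, and this has an unusual consequence in semi-supervised learning. The true log-ratio is zero, so it lies at the kink of every norm penalty and at the apex of every cone constraint. The estimated ratio is then a nonlinear function of the sampling noise even to first order, and the projection argument behind the improvement does not apply.

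We ask which regularizers keep DRESS safe. Our answer has three parts.

1. In fixed dimension, every even convex penalty is safe when $n'\ge n$, at any strength (Theorem 1).

2. In any dimension, let the log-ratio be fitted over a convex set of complexity $\omega\le1$ with any convex penalty, and let the weights be recentered. Write $\widehat U$ and $\widetilde U$ for the weighted and unweighted averages of the score $u$. Then $\widehat U$ is unbiased and, for all $n$ and $n'$,
$$
nV[\widetilde U]-nV[\widehat U]\ \succeq\ \frac{n'-n}{n'+n}\,nV[\widehat U-\widetilde U]-C\sqrt\omega\,V[u],
$$
where $C$ is an absolute constant (Theorem 3). Thus, when $n'>n$, whatever first-order effect the weights have is a gain. For an $\ell_1$-ball of radius $b$ over $r$ bounded features, $\omega=O(b\sqrt{\log r})$.

3. None of convexity, recentering and the condition $\omega\to0$ can be dropped in general.

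Section 2 fixes the notation. Section 3 defines the estimator and relates it to earlier work. Section 4 treats fixed dimension. Section 5 proves the variance inequality from which Section 6 derives the main theorem. Section 7 gives the counterexamples, and Section 8 lists what remains open.

## 2 Problem Setup

The labeled samples are i.i.d. from $p(y|x)p(x)$. The unlabeled samples are i.i.d. from $p(x)$ and independent of the labeled ones. We assume $n,n'\ge1$ and put
$$
N=n+n',\qquad \rho=n/N,\qquad \sigma^2=\rho(1-\rho).
$$
Attach an unobserved label to each unlabeled point, and list all the points in uniformly random order as $\mathcal D=\{(x_k,y_k)\}_{k=1}^N$. Let $\zeta\in\{0,1\}^N$ indicate the labeled points. Then $\zeta$ is independent of $\mathcal D$ and is uniform among the vectors with $n$ ones.

Let $u(x,y;\alpha)$ be the score of a possibly misspecified model $p(y|x;\alpha)$. The target $\alpha^*$ solves $E[u(x,y;\alpha^*)]=0$. We write $u=u(x,y;\alpha^*)$ and $u_k=u(x_k,y_k;\alpha^*)$, and assume that the variance matrix $V[u]$ is finite. Given weights $w=(w_k)$, the weighted estimator $\widehat\alpha$ solves
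$$
\sum_k\zeta_kw_k\,u(x_k,y_k;\alpha)=0 .
$$
Its accuracy is governed by
$$
U[w]=\frac1n\sum_k\zeta_kw_ku_k .
$$

More precisely, in statements about $\widehat\alpha$ we assume that $\nabla u$ is continuous and has an integrable envelope near $\alpha^*$, and that $J=E[\nabla u]$ is invertible. If $\max_k|w_k-1|\to0$ in probability, the mean value theorem and the uniform law of large numbers show that any consistent root satisfies
$$
(J+o_p(1))(\widehat\alpha-\alpha^*)=-U[w]. \tag{1}
$$
The supervised estimator corresponds to $w=\mathbf 1$, and $nV[U[\mathbf 1]]=V[u]$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P$ is the projection of $\mathbb R^N$ that subtracts the coordinate mean, and $\preceq$ is the positive semidefinite order. The letter $C$ denotes absolute constants, whose values may change from line to line.

## 3 Weighted Estimator with a Regularized Density Ratio

Let $g_k$ be a candidate for the log density ratio at $x_k$. Under this candidate, the point $x_k$ is labeled with probability $\rho/(\rho+(1-\rho)e^{g_k})$. Up to a constant, the negative log-likelihood of $\zeta$ is
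$$
\ell(g)=\sum_kA(g_k)+\langle\zeta-\rho\mathbf 1,g\rangle,\qquad
A(s)=\log(\rho+(1-\rho)e^s)-(1-\rho)s .
$$
For a log-linear model, minimizing $\ell$ gives the optimal moment estimator of Qin (1998), which is the one used in the parametric experiments with DRESS. We have $A(0)=A'(0)=0$, $A''(0)=\sigma^2$ and $|(\log A'')'|\le1$. Also, $A''$ is a Bernoulli variance. Hence
$$
\sigma^2e^{-|s|}\le A''(s)\le\min\{\sigma^2e^{|s|},1/4\}. \tag{2}
$$

We let $\widehat g$ minimize $\ell$ plus a penalty, and use the weights
$$
w_k=\exp\{t\,(P\widehat g)_k\},\qquad 0<t\le1. \tag{3}
$$
The projection $P$ only rescales the weights, and $t$ is the flattening exponent of Shimodaira (2000). Define
$$
\beta=\frac t{1-\rho}.
$$
Our condition for safety will be $\beta\le2$. DRESS has $t=1$, and the condition then reads $n'\ge n$. The choice $t=n'/N$ satisfies it for all sample sizes.

We now recall what is known. For an unpenalized log-linear model with $t=1$, Kawakita and Kanamori (2013) showed that the asymptotic variance of $\sqrt n\,U[w]$ is smaller than $V[u]$ by
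$$
\frac{n'-n}{n'}\,E[(\Pi u)(\Pi u)^T], \tag{4}
$$
where $\Pi$ projects onto the span of the features. Kawakita and Takeuchi (2014) modified the weights to remove the restriction on $n'$. These results are instances of the paradox that an estimated nuisance parameter can be better than the true one (Hirano et al., 2003; Henmi and Eguchi, 2004).

Su et al. (2023) analyzed the paradox for unpenalized logistic propensity scores with $r$ features. Their range is essentially $r^2\ll n$, or $r^{3/2}\ll n$ after a bias correction, and they allow a non-constant true propensity. Wang and Zubizarreta (2020) treated $\ell_1$-regularized balancing weights with a penalty small enough to disappear from the limit. Irish et al. (2026) studied stable balancing weights for covariate adjustment with general estimands. In all of these results the estimator is asymptotically linear. Regression adjustments (Wager et al., 2016; Zhang et al., 2019) are a different approach, which fits the responses separately for each task.

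A nonlinear case was studied by Zhao and Ding (2023), who adjust for all covariates or for none according to a preliminary balance test. They left adjustment after variable selection to future work. We know of no earlier safety result for a general penalty that affects the limit law.

## 4 Density-Ratio Models of Fixed Dimension

Let $g_k=\theta_0+\theta^T\phi(x_k)$, where $\phi(x)\in\mathbb R^r$ is bounded. After a change of basis we may assume that $E[\phi]=0$ and $V[\phi]=I$. The estimator minimizes $\ell(g)+R_n(\theta)$, and we put $B=E[u\phi^T]$. In this section $n/N$ converges to a limit in $(0,1)$, which is also written $\rho$.

**Theorem 1.** *Let $R_n:\mathbb R^r\to[0,\infty]$ be non-random, lower semicontinuous convex functions with $R_n(0)=0$. Then $\sqrt n\,U[w]$ is tight. If $\beta\le2$, each of its limit laws has variance at most $V[u]$. If the $R_n$ are even, each limit law has mean zero.*

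*Proof.* We localize as in Knight and Fu (2000). Write $(\theta_0,\theta)=-(z_0,z)/(\sigma\sqrt N)$ and
$$
Y_n=\frac1{\sigma\sqrt N}\sum_k(\zeta_k-\rho)\phi(x_k).
$$
By (2) and the law of large numbers,
$$
\ell(g)=\tfrac12z_0^2+\tfrac12\|z\|^2-z^TY_n+o_p(1) \tag{5}
$$
uniformly on compact sets. Let $S_n(y)$ minimize $\frac12\|z-y\|^2+R_n(-z/(\sigma\sqrt N))$. Then $S_n(0)=0$, and adding the optimality conditions at $y$ and $y'$ gives
$$
\|S_n(y')-S_n(y)\|^2\le\langle S_n(y')-S_n(y),\,y'-y\rangle. \tag{6}
$$
In particular, $S_n$ is 1-Lipschitz and $S_n(Y_n)=O_p(1)$.

On the sphere of radius $\delta$ about $(0,S_n(Y_n))$, the penalized criterion exceeds its value at the center by at least $\delta^2/2-o_p(1)$. By convexity, a minimizer therefore exists with probability tending to one, and $\widehat z=S_n(Y_n)+o_p(1)$. Expanding (3) gives
$$
\sqrt n\,U[w]=\sqrt n\,U[\mathbf 1]-\beta\sqrt{1-\rho}\,B\widehat z+o_p(1).
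$$
By the central limit theorem, $(\sqrt n\,U[\mathbf 1],Y_n)$ converges in law to $(W+\sqrt{1-\rho}\,BY,\ Y)$. Here $Y\sim N(0,I)$ and $W\sim N(0,V[u]-(1-\rho)BB^T)$ are independent.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $S_n$ converges locally uniformly to a map $S$ satisfying (6). Along it, $\sqrt n\,U[w]$ converges in law to
$$
Z=W+\sqrt{1-\rho}\,B\{Y-\beta S(Y)\}. \tag{7}
$$
For increments $\Delta y$ and $\Delta S$, inequality (6) implies
$$
\|\Delta y-\beta\Delta S\|^2\le\|\Delta y\|^2-\beta(2-\beta)\|\Delta S\|^2 .
$$
Thus $y-\beta S(y)$ is 1-Lipschitz when $\beta\le2$. The Gaussian Poincaré inequality $V[f(Y)]\le E\|\nabla f(Y)\|^2$ gives $V[Y-\beta S(Y)]\preceq I$, and hence $V[Z]\preceq V[u]$. If the penalties are even, then $S$ is odd and $E[Z]=0$. ∎

Without a penalty, $S$ is the identity and $V[u]-V[Z]=(1-\rho)\beta(2-\beta)BB^T$. This is (4) when $t=1$, and it shows that the threshold $\beta=2$ is exact.

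Combining (6) with a Gaussian inequality is a familiar device in penalized least squares with Gaussian noise; see, for example, Bellec and Zhang (2021). For a large ratio model, however, there need not be a Gaussian limit to pass to. We then have to work with $\zeta$ itself.

## 5 A Variance Inequality for Random Subsets

On the discrete cube, a Euclidean Lipschitz condition does not bound the variance. For even $N$, the distance to the set $\{\xi\in\{0,1\}^N:\sum_k\xi_k\le N/2\}$ is 1-Lipschitz, yet its variance under the uniform law is of order $\sqrt N$. The usual remedy is to assume that the function is convex, but a linear functional of a lasso solution is not convex in the data. We use the monotonicity in (6) instead.

For a bounded set $K\subset\mathbb R^N$, put $\|d\|_K=\sup_{h\in K}|\langle d,h\rangle|$. The *complexity* $\omega(K)$ is the least number such that
$$
E\|d\|_K^2\le\omega(K)^2\sum_kE[d_k^2] \tag{8}
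$$
for every real square-integrable martingale difference sequence $d=(d_1,\dots,d_N)$. It satisfies
$$
\sup_{h\in K}\max_k|h_k|\le\omega(K)\le\sup_{h\in K}\|h\|,\qquad \omega(PK)\le2\omega(K). \tag{9}
$$
For the first inequality, let one $d_k$ be a random sign and the others zero. The second is the Cauchy–Schwarz inequality. The third follows from $\|Pd\|_K\le\|d\|_K+\omega(K)|\sum_kd_k|$.

In this section, $K$ consists of vectors with zero coordinate sum, and $\omega(K)\le\omega$ with $0<\omega\le2$. We consider a map $h:\{0,1\}^N\to K$ such that
$$
\sigma^2\|h(\xi')-h(\xi)\|^2\le\langle h(\xi')-h(\xi),\,\xi'-\xi\rangle\quad\text{for all }\xi,\xi'. \tag{10}
$$
For $a\in\mathbb R^N$, define
$$
H(\xi)=\sigma\langle a,h(\xi)\rangle,\qquad L(\xi)=\langle a,\xi-\rho\mathbf 1\rangle/\sigma .
$$

We first treat independent coordinates. The proof uses the sequential coupling of Marton (1996) and the duality between transport and exponential moments (Bobkov and Götze, 1999). Error terms governed by the complexity of a set of gradients also occur in the mean-field bounds of Eldan (2018) and Augeri (2019). The new step is to average (10) over the coupling, conditioning separately on each of its two ends.

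**Lemma 1.** *Let $\xi$ have i.i.d. Bernoulli$(\rho)$ coordinates. For every unit vector $a$ and every 1-Lipschitz function $\Phi$ on $\sigma K$,*
$$
V[H(\xi)]\le\mathrm{Cov}[H(\xi),L(\xi)]+C\sqrt\omega,\qquad V[\Phi(\sigma h(\xi))]\le C. \tag{11}
$$

*Proof.* By (9) and (10), changing one coordinate of $\xi$ moves $\sigma h(\xi)$ by at most $\sqrt{2\omega}$. We treat two functions at once:

- $f=\Phi(\sigma h)$, for which we put $\kappa=1$;
- $f=2H-L$, formed with a vector satisfying $\|a\|\le1$ and $\max_k|a_k|\le\sigma$, for which we put $\kappa=\|a\|$.

In both cases, changing one coordinate changes $f$ by at most 5.

*Step 1: a coupling.* Let $\mu$ be the law of $\xi$. Take $|\lambda|\le1/5$, put $\eta=5|\lambda|$, and let $\nu$ be the probability measure proportional to $e^{\lambda f}\mu$. Let $\tau_1,\dots,\tau_N$ be independent and uniform on $[0,1]$, and let $\mathcal F_k$ be generated by $\tau_1,\dots,\tau_k$. Define recursively
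$$
\xi_k=1\{\tau_k\le\rho\},\qquad \xi'_k=1\{\tau_k\le p_k\},
$$
where $p_k$ is the $\nu$-probability that coordinate $k$ equals one, given that the earlier coordinates are $\xi'_1,\dots,\xi'_{k-1}$. Then $\xi\sim\mu$ and $\xi'\sim\nu$. Put
$$
v_k=p_k-\rho,\qquad s^2=E\|v\|^2/\sigma^2 .
$$

The log-odds of $p_k$ and $\rho$ differ by at most $\eta$. Hence $p(1-p)\in[e^{-\eta}\sigma^2,e^\eta\sigma^2]$ for all $p$ between $\rho$ and $p_k$. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(\rho)$ has second derivative $1/(p(1-p))$ in $p$. The chain rule therefore gives
$$
\mathrm{KL}(\nu\|\mu)\ge e^{-\eta}s^2/2. \tag{12}
$$

*Step 2: averaging (10).* Let $\Delta_k=\xi_k'-\xi_k$, so that $E[\Delta_k|\mathcal F_{k-1}]=v_k$. Define two martingale difference sequences by
$$
d_k=E[\Delta_k\mid\mathcal F_{k-1},\xi_k]-v_k,\qquad
d'_k=E[\Delta_k\mid\mathcal F_{k-1},\xi'_k]-v_k .
$$
Given $\mathcal F_{k-1}$, the variable $\Delta_k$ does not change sign. Its conditional covariance with any $[0,1]$-valued variable is therefore at most $|v_k|$ in absolute value. Conditional expectation given a binary variable is linear regression on that variable, so
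$$
E[d_k^2|\mathcal F_{k-1}]\le\frac{v_k^2}{\sigma^2},\qquad
E[d_k'^2|\mathcal F_{k-1}]\le\frac{v_k^2}{p_k(1-p_k)}\le\frac{e\,v_k^2}{\sigma^2}. \tag{13}
$$

The whole vector $\xi$ is a function of $(\tau_{<k},\xi_k,\tau_{>k})$, and the whole vector $\xi'$ is a function of $(\tau_{<k},\xi'_k,\tau_{>k})$. Since $\tau_{>k}$ is independent of $\mathcal F_k$,
$$
E[h_k(\xi)\Delta_k]=E[h_k(\xi)(v_k+d_k)],\qquad
E[h_k(\xi')\Delta_k]=E[h_k(\xi')(v_k+d'_k)].
$$
Put $X=\sigma\{h(\xi')-h(\xi)\}$. Taking expectations in (10), and then using (8) and (13), we obtain
$$
\begin{aligned}
E\|X\|^2&\le E\langle X,v/\sigma\rangle+E\langle h(\xi'),d'\rangle-E\langle h(\xi),d\rangle\\
&\le E\langle X,v/\sigma\rangle+3\omega s .
\end{aligned}
$$
It follows that
$$
E\|2X-v/\sigma\|^2\le s^2+12\omega s\le(s+6\omega)^2,
$$
and the triangle inequality gives $(E\|X\|^2)^{1/2}\le s+3\omega$.

For $f=\Phi(\sigma h)$ we have $|f(\xi')-f(\xi)|\le\|X\|$. For $f=2H-L$ we have $Ef(\xi')-Ef(\xi)=E\langle a,2X-v/\sigma\rangle$. In both cases,
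$$
|Ef(\xi')-Ef(\xi)|\le\kappa s+6\omega. \tag{14}
$$

*Step 3: the variance.* By (12), (14) and maximization over $s$,
$$
\begin{aligned}
\log E_\mu e^{\lambda(f-E_\mu f)}
&=\lambda\{Ef(\xi')-Ef(\xi)\}-\mathrm{KL}(\nu\|\mu)\\
&\le\tfrac12e^{5|\lambda|}\kappa^2\lambda^2+6\omega|\lambda| .
\end{aligned}
$$
Take $\lambda=\pm\sqrt\omega/8$. The last expression is then at most $\kappa^2\lambda^2/2+C|\lambda|^3$. Exponentiate, average over the two signs, and use $\cosh x\ge1+x^2/2$. This gives
$$
V[f(\xi)]\le\kappa^2+C\sqrt\omega .
$$
The second claim in (11) follows. Since $V[L]=\|a\|^2$, expanding $V[2H-L]$ proves the first claim for all $a$ with $\|a\|\le1$ and $\max_k|a_k|\le\sigma$.

*Step 4: large coordinates.* Split a general unit vector as $a=a'+a''$, where $a''$ retains the coordinates with $|a_k|>\sigma$. Split $H$ and $L$ accordingly. Since $\|a''\|_1\le1/\sigma$, we have $|H''|\le\omega$. The bound on one-coordinate changes gives $|\mathrm{Cov}[H',\xi_k]|\le\sigma^2\sqrt{2\omega}$, and so $|\mathrm{Cov}[H',L'']|\le\sqrt{2\omega}$. Together with $V[H']\le C$, these bounds give
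$$
V[H]\le V[H']+C\omega\le\mathrm{Cov}[H',L']+C\sqrt\omega\le\mathrm{Cov}[H,L]+C\sqrt\omega .\qquad∎
$$

Next we fix the number of ones. Take a uniformly random ordering of $\{1,\dots,N\}$ and an independent Binomial$(N,\rho)$ variable $M$. Let $\zeta$ indicate the first $n$ indices and $\xi$ the first $M$. Then $\zeta$ has the law described in Section 2, and $\xi$ has the law used in Lemma 1.

**Lemma 2.** *Under this coupling, $E[\xi-\rho\mathbf 1\mid\zeta]=c(\zeta-\rho\mathbf 1)$ for a constant $c\in[1/4,1]$. Consequently, every seminorm $q$ satisfies*
$$
E\,q(\zeta-\rho\mathbf 1)^2\le16\,E\,q(\xi-\rho\mathbf 1)^2. \tag{15}
$$
*Moreover, $\sigma^2E\|h(\xi)-h(\zeta)\|^2\le5\omega$.*

*Proof.* Given $\zeta$, a one becomes a zero with probability $E(n-M)_+/n$, and a zero becomes a one with probability $E(M-n)_+/n'$. Both numerators equal $E|M-n|/2$, which is at most $\sigma\sqrt N/2$. The first identity therefore holds with
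$$
c=1-\frac{E|M-n|}{2N\sigma^2}\ge1-\frac1{2\sigma\sqrt N}\ge\frac14,
$$
where we used $N\sigma^2=nn'/N\ge1/2$. Jensen's inequality gives (15).

Let $\xi^-\le\xi^+$ be the smaller and the larger of $\xi$ and $\zeta$, with $m^-$ and $m^+$ ones respectively. Then
$$
E[\xi^+-\xi^-\mid M,\xi^+]=\frac{|M-n|}{m^+}\,\xi^+,\qquad
E[\xi^+-\xi^-\mid M,\xi^-]=\frac{|M-n|}{N-m^-}\,(\mathbf 1-\xi^-).
$$
Both denominators are at least $\min(n,n')\ge N\sigma^2$. The values of $h$ are orthogonal to $\mathbf 1$, so (10) yields
$$
\sigma^2E\|h(\xi)-h(\zeta)\|^2
\le\frac{E\big[\,|M-n|\,\big(\|\xi-\rho\mathbf 1\|_K+\|\zeta-\rho\mathbf 1\|_K\big)\big]}{N\sigma^2}.
$$
By (8) and (15), the two seminorms have $L^2$ norms at most $\omega\sigma\sqrt N$ and $4\omega\sigma\sqrt N$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 2.** *Both inequalities in (11) hold with $\xi$ replaced by a uniformly random vector $\zeta$ with exactly $n$ ones.*

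*Proof.* By Lemma 2, replacing $\xi$ by $\zeta$ changes each of $H$ and $\Phi(\sigma h)$ by at most $\sqrt{5\omega}$ in $L^2$. The second inequality follows at once. For the first, Lemmas 1 and 2 give
$$
\begin{aligned}
V[H(\zeta)]&\le\mathrm{Cov}[H(\xi),L(\xi)]+C\sqrt\omega\\
&\le\mathrm{Cov}[H(\zeta),L(\xi)]+C\sqrt\omega
=c\,\mathrm{Cov}[H(\zeta),L(\zeta)]+C\sqrt\omega .
\end{aligned}
$$
Divide by $c\in[1/4,1]$ and use $V[H(\zeta)]\le V[H(\zeta)]/c$. ∎

## 6 Improvement under Arbitrary Convex Regularization

Let $G\subset\mathbb R^N$ be a nonempty compact convex set, and let $R:G\to\mathbb R$ be convex and lower semicontinuous. Both may depend measurably on the pooled covariates, but not on $\zeta$. Define
$$
\widehat g=\operatorname*{argmin}_{g\in G}\ \{\ell(g)+R(g)\},
$$
and let $w$ be given by (3).

A general penalty introduces a bias, but the bias can be computed because the law of $\zeta$ is known. Define the *recentered weights*
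$$
w_k^\circ=1+w_k-m_k,\qquad m_k=E[w_k\mid\mathcal D,\ \zeta_k=1].
$$
The number $m_k$ is the average weight of $x_k$ over all splits of the pool in which $x_k$ is labeled, and it requires no labels. Recentering over a known assignment mechanism is used for instrumental variables by Borusyak and Hull (2023).

**Theorem 3.** *Suppose that $\omega(G)\le\omega$ almost surely, where $0<\omega\le1$. For all $n,n'\ge1$, all $t\in(0,1]$ and every distribution with finite $V[u]$, we have $E\,U[w^\circ]=0$ and*
$$
V[u]-nV\big[U[w^\circ]\big]\ \succeq\ \Big(\frac2\beta-1\Big)\,nV\big[U[w^\circ]-U[\mathbf 1]\big]-C\sqrt\omega\,V[u]. \tag{16}
$$
*If $\beta\le2$ and $\omega\to0$ as $n\to\infty$, then for any consistent root $\widehat\alpha$ with weights $w^\circ$, the sequence $\sqrt n(\widehat\alpha-\alpha^*)$ is tight. Each of its limit laws has mean zero and variance at most $J^{-1}V[u]J^{-T}$, which is the asymptotic variance of the supervised estimator.*

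*Proof.* By taking linear combinations of its components, we may assume that $u$ is scalar. We condition on $\mathcal D$ in Steps 1 and 2.

*Step 1: the estimator satisfies (10).* For $\xi\in\{0,1\}^N$, let $g(\xi)$ minimize
$$
\sum_kA(g_k)+R(g)+\langle P\xi,g\rangle
$$
over $G$. Since $P\zeta=\zeta-\rho\mathbf 1$, we have $g(\zeta)=\widehat g$. By (2) and (9), this criterion is strongly convex on $G$ with modulus $\sigma^2e^{-\omega}$. Adding the strong convexity inequalities at two minimizers gives
$$
\sigma^2e^{-\omega}\|g(\xi')-g(\xi)\|^2\le-\langle Pg(\xi')-Pg(\xi),\,\xi'-\xi\rangle .
$$
Hence $h=-e^{-\omega}Pg$ satisfies (10). It takes values in $K=-e^{-\omega}PG$, and $\omega(K)\le2\omega$. Theorem 2 therefore applies.

*Step 2: the nonlinear terms.* Write $h=h(\zeta)$. Then $w_k-1=-t\psi(h_k)$, where
$$
\psi(s)=\{1-\exp(-te^\omega s)\}/t .
$$
We have $\psi(0)=0$, and $|\psi'-1|\le C\omega$ on $[-2\omega,2\omega]$. In particular, the constants $\psi_k=(1-m_k)/t$ satisfy $|\psi_k|\le C\omega$.

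For a unit vector $a$, define $\widetilde H$ by
$$
\frac1\sigma\sum_ka_k\zeta_k(w_k^\circ-1)=-\beta\widetilde H .
$$
Writing $\zeta_k=\rho+(\zeta_k-\rho)$, we find
$$
\begin{aligned}
\widetilde H-H={}&\sigma\sum_ka_k\{\psi(h_k)-h_k\}
+\frac{1-\rho}\sigma\sum_ka_k(\zeta_k-\rho)\psi(h_k)\\
&-\frac{1-\rho}\sigma\sum_ka_k\psi_k\zeta_k .
\end{aligned} \tag{17}
$$
We claim that each of the three terms has standard deviation at most $C\omega$.

The first term is a $C\omega$-Lipschitz function of $\sigma h$, so Theorem 2 applies. The third is linear in $\zeta$, and sampling without replacement gives $V[\langle z,\zeta\rangle]\le2\sigma^2\|z\|^2$ for every $z$.

The absolute value of the second term is at most $q(\zeta-\rho\mathbf 1)/\sigma$, where
$$
q(z)=\sup_{h\in K}\Big|\sum_ka_kz_k\psi(h_k)\Big|
$$
is a seminorm. By (15), it suffices to bound $E\,q(\xi-\rho\mathbf 1)^2$ for independent Bernoulli coordinates. Symmetrization inserts independent random signs $\varepsilon_k$ at the cost of a factor 4. The contraction principle then replaces $\psi(h_k)$ by $h_k$ at the cost of a factor $4\,\mathrm{Lip}(\psi)^2\le C$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Finally, (8) with $d_k=\varepsilon_ka_k(\xi_k-\rho)$ gives $E\,q(\zeta-\rho\mathbf 1)^2\le C\omega^2\sigma^2$. This proves the claim.

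Since $V[H]\le C$ and $V[L]\le2$, Theorem 2 now gives $V[\widetilde H]\le\mathrm{Cov}[\widetilde H,L]+C\sqrt\omega$. Expanding the variance of a difference, we obtain
$$
V[L]-V[L-\beta\widetilde H]\ge\Big(\frac2\beta-1\Big)V[\beta\widetilde H]-C\beta\sqrt\omega. \tag{18}
$$

*Step 3: averaging over the pool.* By construction, $E[\zeta_kw_k^\circ|\mathcal D]=\rho$. Therefore
$$
E\big[U[w^\circ]\mid\mathcal D\big]=E\big[U[\mathbf 1]\mid\mathcal D\big]=\frac1N\sum_ku_k, \tag{19}
$$
which proves unbiasedness.

Take $a$ proportional to $(u_1,\dots,u_N)$, choosing it arbitrarily if this vector vanishes, and multiply (18) by $\sigma^2\sum_ku_k^2/n$. The three variances become $n$ times the conditional variances of $U[\mathbf 1]$, of $U[w^\circ]$ and of their difference. Now take expectations. By (19), the variances of the conditional means cancel. Since $\beta\sigma^2N/n=t\le1$, we obtain (16).

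For the last assertion, note that $\max_k|w^\circ_k-1|\le C\omega$, so (1) applies. The vector $\sqrt n\,U[w^\circ]$ has mean zero and variance at most $(1+C\sqrt\omega)V[u]$. It is thus tight and uniformly integrable, and Fatou's lemma bounds the variance of each limit law. ∎

For $t=1$, the coefficient in (16) is $(n'-n)/(n'+n)$. In the unpenalized model of Section 4, the asymptotic variance of $\sqrt n(U[w]-U[\mathbf 1])$ is $(N/n')BB^T$, and the product of these two quantities is exactly (4). The identity of Kawakita and Kanamori thus persists, as an inequality with the same coefficient, under every convex regularizer.

Steps 1 and 2 treat the pool as fixed. Inequality (18) therefore also applies to simple random sampling from an arbitrary finite population.

**Example 1 (lasso and sparse penalties).** Let $G$ consist of the vectors $(\theta^T\phi(x_k))_k$ with $\|\theta\|_1\le b$, where $\phi$ has $r\ge3$ components bounded by one. For $j=2\log r$, the 2-smoothness of the $\ell_j$ norm states that
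$$
\|z+z'\|_j^2\le\|z\|_j^2+\langle\nabla\|z\|_j^2,z'\rangle+(j-1)\|z'\|_j^2 ;
$$
see Dümbgen et al. (2010). Apply this to the partial sums of $\sum_kd_k\phi(x_k)$. The linear terms have mean zero, and $\|\phi(x)\|_j^2\le e$. Hence
$$
\omega(G)\le b\sqrt{2e\log r}.
$$
An intercept bounded by $b$ adds at most $b$, and a penalty on $\theta$ induces a convex penalty on $g$ by partial minimization.

Every convex penalty is therefore safe when $b\sqrt{\log r}\to0$. For instance, $b=n^{-1/3}$ allows $\log r=o(n^{2/3})$, while coefficients of order $n^{-1/2}$ already have a first-order effect. No sparsity, incoherence or eigenvalue condition is involved.

**Example 2 (kernels).** Let $\phi$ take values in a Hilbert space and impose $\|\theta\|\le b$. Orthogonality of martingale increments gives $\omega(G)\le b\sup_x\|\phi(x)\|$. For a bounded kernel, any radius $b\to0$ is allowed. For $r$ standardized features with $\|\phi\|^2=O(r)$, the radius may greatly exceed the natural scale $\sqrt{r/n}$ whenever $r^2=o(n)$.

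**Remark 1.** The numbers $m_k$ can be simulated. Given $T$ independent random splits $\zeta^{(1)},\dots,\zeta^{(T)}$ with fitted weights $w^{(1)},\dots,w^{(T)}$, replace $m_k$ by its unbiased estimate
$$
1+\frac1{T\rho}\sum_{i=1}^T\zeta_k^{(i)}\big(w_k^{(i)}-1\big).
$$
The weighted score remains exactly unbiased. Applying the bounds of Step 2 to each new split, with $a$ proportional to $(\zeta_ku_k)_k$, shows that $n$ times its variance increases by at most $C\beta^2\frac{n'}{nT}V[u]$.

**Remark 2.** A strongly convex penalty lowers the required amount of unlabeled data. Suppose that $R(g)-\gamma\sigma^2\|g\|^2/2$ is convex for some $\gamma\ge0$, and that $(1+\gamma)\omega(G)\le\omega\le1$. In Step 1 we may then take $h=-(1+\gamma)e^{-\omega}Pg$, and the rest of the proof holds with $t/(1+\gamma)$ in place of $t$. For $t=1$, the condition for safety becomes
$$
n'\ge\frac n{1+2\gamma}.
$$
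Kawakita and Kanamori observed an improvement at $n=50$ and $n'=20$ that their theory did not predict. They used a ridge-penalized estimator with a different loss, so this remark suggests a mechanism for that observation but does not cover the experiment itself.

## 7 Examples of Unsafe Weights

We take $t=1$ and a fixed ratio $n/N=\rho\le1/2$. The model is $N(\alpha,1)$ and the responses satisfy $E[y]=0$ and $E[y^2]=1$, so that $u=y$ and $V[u]=1$.

### 7.1 Variable selection

Let $x=(x^0,\dots,x^r)$ consist of independent random signs, and let $y=x^0$. Consider the $2r$ features $(x^0\pm x^j)/\sqrt2$ for $j=1,\dots,r$. By Theorem 1, the lasso on this dictionary is safe at every penalty level.

Suppose instead that we fit each one-feature model and keep the one with the largest likelihood. By (5), the model with unit direction $z$ attains the value $-(z^TY_n)^2/2+o_p(1)$ at the local parameter $(z^TY_n)z+o_p(1)$. In the limit, the best direction is almost surely unique. By the continuous mapping theorem, (7) holds with a map $S$ whose zeroth coordinate is
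$$
S_0(Y)=\mathrm{sign}(Y_0)\,\frac{|Y_0|+M_r}2,\qquad M_r=\max_{1\le j\le r}|Y_j| .
$$
The limit law is symmetric, and
$$
V[Z]=\rho+(1-\rho)\,E\Big[\Big\{\Big(1-\frac\beta2\Big)|Y_0|-\frac\beta2M_r\Big\}^2\Big]\sim\frac{\log r}{2(1-\rho)}\qquad(r\to\infty),
$$
because $E[M_r^2]\sim2\log r$. Selecting a single feature can therefore be arbitrarily worse than supervised learning, however large $n'/n$ is. This happens although each candidate model is safe on its own, and the loss is entirely in the variance.

### 7.2 Sign constraints without recentering

Let $\phi(x)=x$ consist of $r$ independent random signs, let $y=r^{-1/2}\sum_jx^j$, and impose $\theta\ge0$. Then $S(Y)=\min(Y,0)$ coordinatewise, and (7) gives
$$
E[Z]^2=\frac r{2\pi(1-\rho)} .
$$
The variance bound of Theorem 1 holds, but the squared bias grows linearly in $r$. Hence recentering cannot be omitted from Theorem 3.

### 7.3 Convex models of non-vanishing complexity

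One might hope that convexity and uniformly small log-weights suffice. They do not.

**Theorem 4.** *Let $x=y$ be a random sign and let $0<\omega\le\sigma$. There are compact convex sets $G$, depending only on the pooled covariates, such that $\omega(G)\le\omega$ and $\max_k|g_k|\le\omega/\sqrt N$ on $G$, and such that the estimator with $R=0$ satisfies*
$$
\liminf_{n\to\infty}\ nV\big[U[w^\circ]\big]\ge1+\frac{\sigma\omega}{10}.
$$

*Proof.* Put $a=(x_k)_k/\sqrt N$, $\delta=\omega/10$ and $\chi(s)=\max\{-1,\min(s,1)\}$. For each $\zeta$ with $n$ ones, define
$$
g(\zeta)=\delta\,\chi(L(\zeta))\,a-\frac{9\delta}{\sqrt N}(\zeta-\rho\mathbf 1),
$$
and let $G$ be the convex hull of these vectors. They satisfy $\max_k|g_k|\le\omega/\sqrt N$, so $\omega(G)\le\omega$ by (9).

We first show that $\widehat g=g(\zeta)$ when $N\ge21$. Let $\zeta'$ differ from $\zeta$ in $2j$ coordinates, and use primes for its associated quantities. Then
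$$
\langle\zeta-\rho\mathbf 1,\zeta'-\zeta\rangle=-j,\qquad |L'-L|\le\frac{2j}{\sigma\sqrt N}.
$$
We also have $|L|\,|\chi(L')-\chi(L)|\le4|L'-L|$. This is clear when $|L|\le2$. When $|L|>2$, the left side is at most $2|L|$, and it vanishes unless $|L'-L|\ge|L|/2$. Hence
$$
\langle\zeta-\rho\mathbf 1,g'-g\rangle=\delta\sigma L\{\chi(L')-\chi(L)\}+\frac{9\delta j}{\sqrt N}\ge\frac{\delta j}{\sqrt N}.
$$
On the other hand, (2) gives
$$
\Big|\sum_kA'(g_k)(g_k'-g_k)\Big|\le\frac\omega{4\sqrt N}\Big(\frac{2\delta j}\sigma+\frac{18\delta j}{\sqrt N}\Big)\le\frac{\delta j}{\sqrt N}.
$$
The derivative of $\ell$ at $g(\zeta)$ toward every generating point of $G$ is therefore nonnegative, so $g(\zeta)$ is the minimizer.

At a labeled point, $(P\widehat g)_k$ equals $\delta\chi(L)x_k/\sqrt N$ plus a term of size $O(N^{-1/2})$ that is common to all labeled points. Since $x_k^2=1$,
$$
\sqrt n\,U[w]=\sqrt n\,U[\mathbf 1]+\delta\sqrt\rho\,\chi(L)+o(1)\quad\text{in }L^2 .
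$$
Given $\mathcal D$, the variable $\sqrt n\,U[\mathbf 1]$ equals $\sqrt{1-\rho}\,L$ plus a constant. Recentering adds a linear statistic whose conditional variance is $O(1/N)$, because $m_k-1=O(N^{-1/2})$. Using (19) and $E[L|\mathcal D]=0$, we obtain
$$
nV\big[U[w^\circ]\big]-1\ge2\delta\sigma\,E[L\chi(L)]+o(1).
$$
Finally, $L$ converges in law to a standard normal variable $Y$. Fatou's lemma gives
$$
\liminf E[L\chi(L)]\ge E[Y\chi(Y)]=\Pr(|Y|\le1)>\tfrac12 .\qquad∎
$$

By Theorems 3 and 4, for a fixed ratio $n'/n\ge1$, safety holds uniformly over all convex regularizers of complexity at most $\omega_n$ if and only if $\omega_n\to0$.

## 8 Conclusion

The benefit of estimating a known density ratio does not require a smooth estimator. It follows from the monotonicity that every convex logistic fit possesses. After recentering, this gives a finite-sample guarantee in arbitrary dimension, with the same threshold $n'=n$ and the same coefficient of improvement as in the unpenalized theory. Variable selection is not a convex fit, and it can be arbitrarily harmful.

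Three questions remain. The worst-case relative loss lies between constant multiples of $\omega$ and $\sqrt\omega$, and we have not determined its exact order or optimized the constant $C$. We have shown that even penalties need no recentering only in fixed dimension. Finally, a penalty level chosen by cross-validation depends on which points are labeled, so it is not covered by our theorems.

## References

Augeri, F. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica*, 91.

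Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, 91.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 71.

Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Kawakita, M. and Kanamori, T. (2013). Semi-supervised learning with density-ratio estimation. *Machine Learning*, 91. arXiv:1204.3965.

Kawakita, M. and Takeuchi, J. (2014). Safe semi-supervised learning based on weighted likelihood. *Neural Networks*, 53.

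Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics*, 28.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90.

Sokolovska, N., Cappé, O. and Yvon, F. (2008). The asymptotics of semi-supervised learning in discriminative probabilistic models. *Proceedings of the 25th International Conference on Machine Learning*.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

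Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences*, 113.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, 107.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Annals of Statistics*, 47.

Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.
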